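# Hybrid Integrator-Gain Control of Linear Negative Imaginary Systems: An Exact Stability Condition and Order-Independent Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine exactly when a controller built from hybrid integrator-gain systems (HIGS) stabilizes a minimal, strictly proper linear negative imaginary plant with no pole at the origin. Each channel may be a serial cascade of any number of HIGS, with arbitrary positive gains and integrator frequencies. The positive feedback loop is globally exponentially stable if and only if its DC loop gain is less than one. It is then also input-to-state stable with respect to plant disturbances and measurement noise. With one HIGS per channel, we bound the unforced output energy in terms of the initial energy, the controller, the DC gain margin and the lowest frequency of the plant, independently of the plant order. For a single HIGS and a fixed margin, the worst case grows exponentially with the ratio of the HIGS corner frequency to that lowest frequency. Plants with poles at the origin are covered by adding a static gain. We also obtain an exact condition for output convergence of a class of structures with infinitely many modes, including an undamped beam.

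## I. INTRODUCTION

Negative imaginary (NI) systems theory [1] describes flexible structures whose force actuators are colocated with position sensors. Its central result is an exact test. Under conditions on the gains at infinite frequency, an NI plant without poles at the origin and a linear strictly NI controller form a stable positive feedback loop precisely when the DC loop gain is less than one [1], [2]. The theory also covers free body motion [3], [4], and it has a nonlinear version based on dissipativity [5].

The hybrid integrator-gain system (HIGS) [6] is a nonlinear controller that integrates its input while keeping its input-output pair in a sector. Existence of solutions is studied in [7], [8]. Sufficient conditions for input-to-state stability (ISS), in the form of frequency-domain tests and linear matrix inequalities, are given in [6], [7]. Several HIGS in parallel form a multi-HIGS [9].

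Shi, Nikooienejad, Petersen and Moheimani connected these subjects in [10], [11]. Their main theorem [11, Theorem 4] states that every minimal, strictly proper NI plant without poles at the origin is asymptotically stabilized by *some* multi-HIGS. The argument imposes the DC gain condition and then takes the integrator frequencies sufficiently small. They also treat two cascaded HIGS for single-input single-output (SISO) plants, with an ordering condition on the parameters. They leave open ISS and the use of cascades in several channels.

Subsequent work has considered related loops. The HIGS-based integral resonant controller of [12] again comes with an existence theorem that uses a small integrator frequency. The result of [13] allows nonlinear plants, but needs one system in the loop to be output strictly NI. In discrete time, [14, Theorem 3] gives asymptotic stability under the DC gain condition when no integrator parameter exceeds the corresponding gain. These are sufficient conditions for asymptotic stability, and they give neither a rate nor a disturbance bound.

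In this paper, we prove the following for strictly proper plants and positive integrator frequencies.

1. For the plants of [11], the DC gain condition is necessary and sufficient for global exponential stability and for ISS. This holds for all integrator frequencies and for cascades of any length in every channel (Theorem 3), which settles both questions left open in [11]. A parallel static gain extends the result to free body motion (Corollary 1).
2. With one HIGS per channel, the output energy has an explicit bound that is independent of the plant order (Theorem 4). Its exponential dependence on the corner frequency cannot be removed (Theorem 5).
3. With one HIGS per channel, the same DC gain condition characterizes output convergence for structures with infinitely many modes, under a summability assumption (Theorem 6).

The difficulty is that a HIGS dissipates nothing in its gain mode, and it can remain there under an oscillating input. We show that it is nevertheless strictly dissipative away from zero frequency (Theorem 1).

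Several tools come from earlier work. The closed-loop storage function is that of [10], [11]. Treating low frequencies separately is familiar from the analysis of linear NI loops by integral quadratic constraints [15]. Theorem 1 is inspired by the Sturm–Hurwitz principle that a signal with a spectral gap must change sign [16]. We also use Skorokhod's reflection lemma [17], Datko's passage from square integrability to exponential decay [18], and averaging [19].

Section II recalls the models, and Section III studies one HIGS. Section IV proves the stability theorem, and Section V the order-independent bounds. Section VI treats infinitely many modes, and Section VII concludes. Lemmas 2–5 are proved in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm, and $|y|_K=|K^{1/2}y|$ for $K>0$. The corresponding $L_2$ norms are $\|\cdot\|$ and $\|\cdot\|_K$. The signal $f_T$ equals $f$ on $[0,T]$ and zero elsewhere on $\mathbb R$. We write $\hat f$ for the Fourier transform, $*$ for convolution, and $\Pi_\nu$ for the orthogonal projection of $L_2(\mathbb R)$ onto frequencies in $[-\nu,\nu]$. Also, $a^\pm=\max\{\pm a,0\}$, $\sigma_{\min}$ is the least singular value, and LAC means locally absolutely continuous.

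## II. PRELIMINARIES

### A. Hybrid Integrator-Gain Systems

A HIGS [6] has a scalar input $e$, a state $x_h$ that is also its output, a gain $k_h>0$ and an integrator frequency $\omega_h$. We assume $\omega_h>0$ throughout. Put $v=x_h/k_h$, and call $\alpha=\omega_h/k_h$ the *corner frequency*. The model is

$$
\begin{cases}
v=e, & \text{if } v=e \text{ and } e\dot e<\alpha e^2 \quad\text{(gain mode)},\\
\dot v=\alpha e, & \text{otherwise}\quad\text{(integrator mode)},
\end{cases}
\qquad ev\ge v^2. \tag{1}
$$

The sector constraint $ev\ge v^2$ says that $v$ lies between $0$ and $e$. For an LAC input, a *solution* is an LAC function $v$ that satisfies the sector constraint at all times and the mode equations almost everywhere (a.e.).

### B. Negative Imaginary Systems

Consider the plant

$$
\dot x=Ax+Bu,\qquad y=Cx, \tag{2}
$$

where $x\in\mathbb R^n$, $u,y\in\mathbb R^N$ and $G(s)=C(sI-A)^{-1}B$. Except in Section IV-D, NI is meant in the sense of [2], [11]. This allows undamped modes but excludes poles at the origin.

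**Lemma 1** (NI lemma [2]). *A minimal plant (2) is NI if and only if $\det A\ne0$ and there is $Y=Y^T>0$ with $AY+YA^T\le0$ and $B=-AYC^T$.*

After the change of coordinates $x\mapsto Y^{-1/2}x$, we have

$$
\det A\neq0,\qquad A+A^T\le0,\qquad B=-AC^T. \tag{3}
$$

We call any plant satisfying (3) *normalized*, whether or not it is minimal. For such a plant, $G(0)=CC^T$ and

$$
\tfrac{d}{dt}\tfrac12|x|^2-u^T\dot y=(x-C^Tu)^TA(x-C^Tu)\le0. \tag{4}
$$

We call $\sigma_{\min}(A)$ its *lowest frequency*. For an undamped structure, this is the first natural frequency.

**Definition 1** ([5], [13]). *A system with input $e$ and output $u$ is nonlinear negative imaginary (NNI) if it has a continuously differentiable, positive semidefinite storage function $V$ with $\dot V\le e^T\dot u$ a.e. along its solutions.*

## III. A SINGLE HIGS

In this section, we solve (1) explicitly and then establish its strictness property.

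### A. A Formula for the Solution

For a continuous input $e$ and $v_0\in\mathbb R$, define $v=v_+-v_-$ by

$$
v_\pm(t)=\min\Big\{v_0^\pm+\alpha\int_0^te^\pm,\ \min_{0\le s\le t}\Big[e^\pm(s)+\alpha\int_s^te^\pm\Big]\Big\}. \tag{5}
$$

Then $v(0)$ is the point between $0$ and $e(0)$ nearest to $v_0$. The map $(e,v_0)\mapsto v$ is causal and positively homogeneous.

**Lemma 2.**

*(a) If $e$ is LAC, then (5) is the unique solution of (1) with initial value $v(0)$. It satisfies $|v(t)|\le|v(s)|+\alpha\int_s^t|e|$ for $s\le t$.*

*(b) For two pairs $(e,v_0)$ and $(\tilde e,\tilde v_0)$,*

$$
|v(t)-\tilde v(t)|\le2|v_0-\tilde v_0|+2(1+\alpha t)\sup_{[0,t]}|e-\tilde e|.
$$

*(c) If $|e|\ge c>0$ on $[t-\delta,t]\subset[0,\infty)$, then $|v(t)|\ge c\min\{1,\alpha\delta\}$.*

*Proof:* See Appendix.

### B. Strictness Away from Zero Frequency

We call $z=e-v$ the *lag*. After a zero of $e$, the state must build up from zero, so the input cannot grow again without producing a lag. The next lemma quantifies this.

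**Lemma 3.** *Let $v$ solve (1). Let $J\subset[0,\infty)$ be a compact interval of length at most $\ell$, and let $\phi:J\to[0,\bar\phi]$ be measurable. Then*

$$
\int_J\phi|e|\le\Big|\int_J\phi e\Big|+2\bar\phi\exp(\alpha\ell)\int_J|z|.
$$

*Proof:* See Appendix.

**Theorem 1.** *For every solution of (1) and all $T,h>0$,*

$$
\|e_T\|\le(1+\alpha h)\Big(4\|\Pi_{4/h}e_T\|+19\exp(3\alpha h)\|z_T\|\Big)+\sqrt h\,|v(0)|. \tag{6}
$$

*Proof:* Let $b$ equal $1/h$ on $[-h/2,h/2]$ and zero elsewhere. Put $a=b*|e_T|$ and $\phi=b*b*b$. The function $\phi$ is supported on $[-3h/2,3h/2]$, takes values in $[0,3/(4h)]$, and equals $(3/4-t^2/h^2)/h$ for $|t|\le h/2$. Hence $b\le2\phi$.

Apply Lemma 3 on $[t-3h/2,t+3h/2]\cap[0,T]$ with the weight $\phi(t-\cdot)$. For every $t\in\mathbb R$, this gives

$$
a(t)\le2|(\phi*e_T)(t)|+\frac3h\exp(3\alpha h)\int_{t-3h/2}^{t+3h/2}|z_T|.
$$

By Young's convolution inequality,

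$$
\|a\|\le2\|\phi*e_T\|+9\exp(3\alpha h)\|z_T\|.
$$

We have $|\hat b|\le1$ everywhere, and $|\hat b(\nu)|\le1/2$ for $|\nu|\ge4/h$. Since $\hat\phi=\hat b^3$,

$$
\|\phi*e_T\|\le\|\Pi_{4/h}e_T\|+\tfrac14\|b*e_T\|\le\|\Pi_{4/h}e_T\|+\tfrac14\|a\|.
$$

Combining these two estimates yields

$$
\|a\|\le4\|\Pi_{4/h}e_T\|+18\exp(3\alpha h)\|z_T\|. \tag{7}
$$

For $h\le t\le T$ and $s\in[t-h,t]$, Lemma 2(a) gives $|v(t)|\le|e(s)|+\alpha\int_{t-h}^t|e|$. Averaging over $s$, we get $|v(t)|\le(1+\alpha h)a(t-h/2)$. For $0\le t\le\min\{h,T\}$, the same lemma gives $|v(t)|\le|v(0)|+\alpha h\,a(t-h/2)$. Therefore

$$
\|v_T\|\le(1+\alpha h)\|a\|+\sqrt h\,|v(0)|.
$$

Now (6) follows from (7) and $e=v+z$. ∎

Theorem 2 below shows that a single HIGS dissipates at least $\omega_h\|z_T\|^2$ on $[0,T]$. Thus (6) bounds the input by its low-frequency part, the dissipation and the initial state.

## IV. CASCADED MULTI-HIGS

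In this section, we show that every cascaded multi-HIGS is NNI, and we characterize those that stabilize a given NI plant.

### A. System Description

The controller has $N$ channels. Channel $i$ has input $e_i$ and output $u_i$. It consists of $m_i\ge1$ HIGS in series, with gains $k_{i,l}$ and corner frequencies $\alpha_{i,l}$. The multi-HIGS of [11] is the case $m_1=\dots=m_N=1$. Define

$$
k_i=\prod_{l=1}^{m_i}k_{i,l},\qquad K=\operatorname{diag}\{k_1,\dots,k_N\},\qquad \underline\alpha=\min_{i,l}\alpha_{i,l},\qquad\bar\alpha=\max_{i,l}\alpha_{i,l}.
$$

Let $v_{i,l}$ be the state of the $l$-th element divided by $k_{i,1}\cdots k_{i,l}$, and put $v_{i,0}=e_i$. Then $v_{i,l}$ solves (1) with input $v_{i,l-1}$ and corner frequency $\alpha_{i,l}$, and $u_i=k_iv_{i,m_i}$.

The lag is now $z=e-K^{-1}u$. Each $v_{i,l}$ lies between $0$ and $v_{i,l-1}$, so

$$
|v_{i,l}|\le|e_i|,\qquad |e_i-v_{i,1}|\le|z_i|\le|e_i|. \tag{8}
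$$

### B. NNI Property of Cascaded Multi-HIGS

**Theorem 2.** *Every cascaded multi-HIGS is NNI with the positive semidefinite storage function $V=\frac12u^TK^{-1}u$. More precisely, a.e.,*

$$
e^T\dot u-\dot V\ge D:=\underline\alpha\sum_{i=1}^Nk_i|z_i|\,|v_{i,m_i-1}|. \tag{9}
$$

*If all $m_i=1$, then $D\ge\underline\alpha|z|_K^2$.*

*Proof:* We have $e^T\dot u-\dot V=\sum_ik_iz_i\dot v_{i,m_i}$. Recall that two LAC functions have equal derivatives a.e. on the set where they coincide.

At a time when $z_i\ne0$, let $l$ be the largest index with $v_{i,l}\ne v_{i,l-1}$. That element is in the integrator mode, and $v_{i,l}=\dots=v_{i,m_i}$. Thus, outside a null set,

$$
\dot v_{i,m_i}=\dot v_{i,l}=\alpha_{i,l}v_{i,l-1}.
$$

Both $z_i$ and $v_{i,l-1}$ have the sign of $e_i$, and $|v_{i,l-1}|\ge|v_{i,m_i-1}|$. This proves (9). The last claim follows from (8). ∎

### C. Stability of the Interconnection with a Linear NI System

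Consider the positive feedback loop

$$
\dot x=Ax+Bu+w,\qquad e=Cx+d, \tag{10}
$$

where $u$ is the output of a cascaded multi-HIGS. The disturbance $w$ is locally integrable. The noise $d$ is LAC, and no bound on $\dot d$ is assumed. The full state is $\xi=(x,(v_{i,l}))$, and initial states satisfy the sector constraints.

Fix the value $v_0$ in (5) for each element. By Lemma 2(b), the map $x\mapsto u$ is causal and Lipschitz in the supremum norm on each bounded interval. Picard iteration therefore shows that (10) has a unique solution on $[0,\infty)$. We call the solution *unforced* if $w=d=0$.

**Lemma 4.** *For a normalized plant, every unforced solution satisfies $\dot W\le-D$ a.e., where*

$$
W=\tfrac12|x|^2+V-u^Ty=\tfrac12\big(|x|^2-|y|_K^2+|z|_K^2\big). \tag{11}
$$

*If $\lambda_{\max}(KG(0))\le1-\mu$ with $\mu>0$, then*

$$
\mu|x(t)|^2\le|x(s)|^2\quad(s\le t),\qquad\int_0^\infty D\le\tfrac12|x(0)|^2. \tag{12}
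$$

*Proof:* See Appendix.

**Lemma 5.** *Consider a normalized plant with $\lambda_{\max}(KG(0))\le1-\mu$ and $\sigma_{\min}(A)\ge\nu_0$, where $\mu,\nu_0>0$. Put $\rho=\bar\alpha/(\mu\nu_0)$. Then every unforced solution satisfies, for all $T>0$,*

$$
\|y_T\|_K\le\frac{\exp(32\rho)}{\mu}\Big(27\|z_T\|_K+\frac{11}{\sqrt{\nu_0}}|x(0)|\Big). \tag{13}
$$

*Proof:* See Appendix.

We can now state the main result.

**Theorem 3.** *Consider a minimal NI plant (2) without poles at the origin, and any cascaded multi-HIGS with positive gains and integrator frequencies. The following statements are equivalent.*

*(i) $K^{-1}-G(0)>0$; that is, $\lambda_{\max}(KG(0))<1$.*

*(ii) The origin of the unforced loop is globally exponentially stable.*

*(iii) There are $M,\lambda>0$ such that every solution of (10) satisfies the ISS estimate*

$$
|\xi(t)|\le M\Big(\mathrm e^{-\lambda t}|x(0)|+\int_0^t\mathrm e^{-\lambda(t-s)}|w(s)|\,ds+\sup_{0\le s\le t}\mathrm e^{-\lambda(t-s)}|d(s)|\Big). \tag{14}
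$$

*(iv) Every unforced solution that starts sufficiently near the origin converges to it.*

*Proof:* By Lemma 1, we may assume that the plant is normalized.

**(i) ⇒ (ii).** Put $\mu=1-\lambda_{\max}(KG(0))$. By observability, there is $L$ such that $A-LC$ is Hurwitz. We have $\dot x=(A-LC)x+Ly+Bu$ and $|u_i|\le k_i|y_i|$. So $\|x_T\|$ is at most a constant times $|x(0)|+\|y_T\|_K$. Lemma 5 then gives

$$
\|x_T\|^2\le c_1\big(|x(0)|^2+\|z_T\|_K^2\big), \tag{15}
$$

with $c_1$ independent of $T$ and of the solution.

We next bound the lag. Fix $\tau>0$ and let $t\ge\tau$. By (8) and (12), there is $c_2$, independent of $\tau$, such that $|\dot y_i|\le c_2|x(t-\tau)|$ on $[t-\tau,t]$. Put $m=\max_im_i$ and $\theta=\min\{1,\underline\alpha\tau/m\}$. For each channel there are two cases.

*Case 1:* $|y_i(t)|\le2c_2\tau|x(t-\tau)|$. By (8), the same bound holds for $|z_i(t)|$.

*Case 2:* $|y_i(t)|>2c_2\tau|x(t-\tau)|$. Then $|y_i|\ge|y_i(t)|/2$ on $[t-\tau,t]$. By Lemma 2(c) and induction on $l$,

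$$
|v_{i,l}|\ge\theta^l|y_i(t)|/2\quad\text{on }[t-\tau+l\tau/m,\ t].
$$

In particular, $|v_{i,m_i-1}(t)|\ge\theta^m|z_i(t)|/2$.

Summing over the channels, we obtain

$$
|z(t)|_K^2\le4c_2^2\tau^2(\operatorname{tr}K)|x(t-\tau)|^2+\frac{2D(t)}{\underline\alpha\theta^m}.
$$

For $t<\tau$, we have $|z(t)|_K^2\le|x(t)|^2\le|x(0)|^2/\mu$. Integrating and using (12) gives

$$
\|z_T\|_K^2\le4c_2^2\tau^2(\operatorname{tr}K)\|x_T\|^2+\Big(\frac\tau\mu+\frac1{\underline\alpha\theta^m}\Big)|x(0)|^2.
$$

Choose $\tau$ so that $4c_1c_2^2\tau^2\operatorname{tr}K\le1/2$. Then (15) gives $\|x_T\|^2\le c_3|x(0)|^2$, with $c_3$ independent of $T$ and of the solution.

By (12), $\mu T|x(T)|^2\le\|x_T\|^2$. Hence $|x(T_0)|\le|x(0)|/4$ for $T_0=16c_3/\mu$. The same holds from any starting time. Together with (8) and (12), this proves (ii).

**(ii) ⇒ (iii).** Here $c$ denotes constants independent of the solution and of $w,d$. By (ii) and (8), there is $T_0$ such that every unforced solution satisfies $|x(t_0+T_0)|\le|x(t_0)|/4$ and $|x(t)|\le c|x(t_0)|$ for $t\ge t_0$.

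Take a solution of (10) and a time $t_0$. Let $(\tilde x,\tilde u)$ be the unforced solution with $\tilde x(t_0)=x(t_0)$, in which each element is started by (5) at $t_0$ with $v_0=v_{i,l}(t_0)$. Applying Lemma 2(b) along each cascade gives

$$
|u(t)-\tilde u(t)|\le c\sup_{[t_0,t]}\big(|x-\tilde x|+|d|\big),\qquad t_0\le t\le t_0+T_0.
$$

By Gronwall's inequality, on the same interval,

$$
|x(t)-\tilde x(t)|\le c\Big(\int_{t_0}^t|w|+\sup_{[t_0,t]}|d|\Big).
$$

Apply this with $t_0=0,T_0,2T_0,\dots$. For $pT_0\le t<(p+1)T_0$ and $J_i=[iT_0,(i+1)T_0]\cap[0,t]$, we obtain

$$
|x(t)|\le c\,4^{-p}|x(0)|+c\sum_{i=0}^p4^{-(p-i)}\Big(\int_{J_i}|w|+\sup_{J_i}|d|\Big).
$$

Take $\lambda=(\ln2)/T_0$. In each term, one factor $2^{-(p-i)}$ supplies the exponential weight in (14), and the other is summable. The controller states are bounded by $c(|x(t)|+|d(t)|)$ because of (8). This proves (14).

**(iii) ⇒ (iv).** Set $w=d=0$.

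**(iv) ⇒ (i).** Suppose that $\gamma=\lambda_{\max}(KG(0))\ge1$. Choose an arbitrarily small $x(0)\ne0$ with $C^TKCx(0)=\gamma x(0)$, and set $v_{i,l}(0)=y_i(0)$ for all $i,l$.

If $\gamma=1$, this state is an equilibrium, since $A(I-C^TKC)x(0)=0$. If $\gamma>1$, then Lemma 4 gives, for all $t$,

$$
|y(t)|_K^2\ge-2W(t)\ge-2W(0)=(\gamma-1)|x(0)|^2. \tag{16}
$$

In both cases (iv) fails. ∎

**Remark 1.** Theorem 3 implies Theorems 2, 4 and 6 of [11]. It needs neither small integrator frequencies nor the ordering $\alpha_{1,1}\le\alpha_{1,2}$ used there for cascades. It also justifies, for NI models, the practice in [11, Section VI] of tuning the integrator frequencies for performance alone.

### D. Plants with Poles at the Origin

The generalized NI lemma [3] allows poles at the origin. It states that a minimal plant (2) is NI in this wider sense if and only if there is $P=P^T\ge0$ with

$$
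(Px-C^Tu)^T(Ax+Bu)\le0\quad\text{for all }x,u. \tag{17}
$$

**Corollary 1.** *Consider a minimal plant (2) that satisfies (17) with $P\ge0$.*

*(a) Let $F=F^T>0$ and $u=u_h-Fe$, where $u_h$ is the output of a cascaded multi-HIGS. Then $G_F=(I+GF)^{-1}G$ has no pole at the origin, and each of (ii)–(iv) is equivalent to $K^{-1}-G_F(0)>0$. If $K<F$, this condition holds for every such plant.*

*(b) If $\det A=0$, no cascaded multi-HIGS alone achieves (iv).*

*Proof:* We first claim that if a minimal plant satisfies (17) with $P\ge\varepsilon C^TC$ for some $\varepsilon>0$, then $P>0$ and the conditions of Lemma 1 hold with $Y=P^{-1}$.

For $u=0$, the quantity $x^TPx$ is nonincreasing. If it vanishes initially, then $y\equiv0$, so $x(0)=0$ by observability. Thus $P>0$. Substituting $x=\chi+YC^Tu$ in (17) gives

$$
\chi^TP\big(A\chi+(AYC^T+B)u\big)\le0\quad\text{for all }\chi,u.
$$

Hence $B=-AYC^T$ and $AY+YA^T\le0$. The range of $B$ lies in that of $A$, so controllability forces $\det A\ne0$. This proves the claim.

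For (a), the minimal plant $(A-BFC,B,C)$ satisfies (17) with $P_F=P+C^TFC$. By the claim, Theorem 3 applies to it. The term $-BFd$ is absorbed in $w$, and (14) is recovered after halving $\lambda$. Finally, $G_F(0)=CP_F^{-1}C^T\le F^{-1}$, because $P_F\ge C^TFC$.

For (b), the claim shows that $P-C^TKC$ has a negative eigenvalue. Replace $|x|^2$ by $x^TPx$ in (11). By (9) and (17), the resulting function is nonincreasing along unforced solutions. It is negative at arbitrarily small states with $z=0$, so (iv) fails. ∎

## V. ORDER-INDEPENDENT BOUNDS FOR MULTI-HIGS

The constants in (14) depend on the whole plant. In this section, we take one HIGS per channel and give a bound that uses only two numbers from the plant.

### A. An Upper Bound

**Theorem 4.** *Consider a normalized plant of any order and a multi-HIGS with all $m_i=1$. Suppose that $\lambda_{\max}(KG(0))\le1-\mu$ and $\sigma_{\min}(A)\ge\nu_0$, where $\mu,\nu_0>0$. Then every unforced solution satisfies*

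$$
\|y\|_K\le\frac{25}{\mu\sqrt{\underline\alpha}}\exp\Big(\frac{33\bar\alpha}{\mu\nu_0}\Big)|x(0)|. \tag{18}
$$

*Proof:* Theorem 2 and (12) give $\|z\|_K\le|x(0)|/\sqrt{2\underline\alpha}$. Also, $\nu_0^{-1/2}\le\sqrt{\rho/\underline\alpha}$. Substitute these in (13), let $T\to\infty$, and use

$$
27/\sqrt2+11\sqrt\rho\le24.6+5.5\rho\le25\exp(\rho).\qquad∎
$$

### B. Necessity of the Exponential Factor

Fix a single HIGS with gain $k$ and corner frequency $\alpha$. Fix also $\mu\in(0,1)$ and $\nu_0>0$. Let $\Gamma$ be the supremum of $\sqrt k\,\|y\|/|x(0)|$ over all nonzero unforced solutions and all minimal normalized SISO plants with $kG(0)\le1-\mu$ and $\sigma_{\min}(A)\ge\nu_0$.

**Theorem 5.** *For all such $k,\alpha,\mu,\nu_0$,*

$$
\frac14\exp\Big(\frac{\alpha}{24\nu_0}\Big)\le\sqrt\alpha\,\Gamma\le\frac{25}\mu\exp\Big(\frac{33\alpha}{\mu\nu_0}\Big). \tag{19}
$$

*Proof:* The upper bound is Theorem 4. For the lower bound, we build plants that sustain a waveform on which the HIGS dissipates very little. Rescaling $C$ and time leaves (19) unchanged, so we assume $k=1$ and $\nu_0=1/2$.

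*Step 1: The waveform.* Let $\kappa$ be a positive odd integer and $p(t)=\sin^\kappa t$. Let $f$ be the HIGS response to $p$. It vanishes at every multiple of $\pi$, so $f(t+\pi)=-f(t)$. For $l=1,3,\dots,\kappa$, put

$$
p_l=\frac1\pi\int_0^{2\pi}p\,\mathrm e^{-jlt}dt,\qquad f_l=\frac1\pi\int_0^{2\pi}f\,\mathrm e^{-jlt}dt.
$$

The binomial theorem gives $p=\operatorname{Re}\sum_lp_l\mathrm e^{jlt}$, with all $p_l\ne0$ and $\sum_l|p_l|=1$. By the Cauchy–Schwarz inequality, the mean of $p^2$ is $\frac12\sum_l|p_l|^2\ge1/(\kappa+1)$.

Fix $\eta>0$ such that

$$
\min\{|f_l|,\,|p_l-f_l|\}\le\eta\quad\text{for all }l. \tag{20}
$$

We will show that

$$
\Gamma^2\ge\frac1{\kappa(\kappa+1)\eta}. \tag{21}
$$

*Step 2: The plant.* For small $\varepsilon>0$, define

$$
g_l=\frac{2|p_l|}{l\eta},\qquad\delta_l=-1+\frac{jlg_lf_l}{2p_l},\qquad\lambda_l=jl+\varepsilon\delta_l,\qquad\beta_l=\sqrt{\varepsilon g_l}.
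$$

By (20), $|\operatorname{Im}(f_l/p_l)|\le\eta/|p_l|$, so $\operatorname{Re}\lambda_l\le0$. Consider the plant with states $x_l\in\mathbb C\cong\mathbb R^2$ given by

$$
\dot x_l=\lambda_l(x_l-\beta_lu),\qquad y=\sum_l\beta_l\operatorname{Re}x_l.
$$

For small $\varepsilon$, it is normalized. It is also minimal, since its poles $\lambda_l,\bar\lambda_l$ are distinct and have nonzero residues. As $\varepsilon\to0$, we have $G(0)=\sum_l\beta_l^2\to0$ and $\sigma_{\min}(A)\to1$. Hence it is admissible in the definition of $\Gamma$.

Take $x_l(0)=p_l/\beta_l$. Then $y(0)=u(0)=0$ and

$$
|x(0)|^2=\frac\eta{2\varepsilon}\sum_ll|p_l|\le\frac{\kappa\eta}{2\varepsilon}. \tag{22}
$$

*Step 3: Averaging.* Put

$$
r_l=\beta_lx_l\mathrm e^{-jlt}-\mathrm e^{-\varepsilon t}p_l,\qquad R(t)=\sup_{s\le t}\sum_l|r_l(s)|.
$$

Then $r_l(0)=0$ and $|y-\mathrm e^{-\varepsilon t}p|\le R$. Below, $c$ denotes constants independent of $t$ and of small $\varepsilon$.

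Let $t_0$ be the largest multiple of $\pi$ not exceeding $t$. On $[t_0,t]$, we have $|y-\mathrm e^{-\varepsilon t_0}p|\le R(t)+\pi\varepsilon$. Also, $|u(t_0)|\le|y(t_0)|\le R(t)$. Lemma 2(b), started at $t_0$, and positive homogeneity give

$$
|u(t)-\mathrm e^{-\varepsilon t}f(t)|\le c\big(R(t)+\varepsilon\big). \tag{23}
$$

By the definition of $\delta_l$,

$$
\dot r_l=\varepsilon\delta_lr_l+\varepsilon jlg_l\mathrm e^{-\varepsilon t}\Big(\frac{f_l}2-f\mathrm e^{-jlt}\Big)-\varepsilon g_l\mathrm e^{-jlt}\big(\lambda_lu-jl\,\mathrm e^{-\varepsilon t}f\big).
$$

The function $f_l/2-f\mathrm e^{-jlt}$ is periodic with zero mean. Integration by parts therefore bounds the integral of the second term over $[0,t]$ by $c\varepsilon$. By (23), the third term has modulus at most $c\varepsilon(R+\varepsilon)$. Thus

$$
R(t)\le c\varepsilon+c\varepsilon\int_0^t(R+\varepsilon).
$$

For fixed $S>0$, Gronwall's inequality gives $R(S/\varepsilon)\to0$ as $\varepsilon\to0$. Consequently,

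$$
\lim_{\varepsilon\to0}\varepsilon\int_0^{S/\varepsilon}y^2=\lim_{\varepsilon\to0}\varepsilon\int_0^{S/\varepsilon}\mathrm e^{-2\varepsilon t}p^2\ge\frac{1-\mathrm e^{-2S}}{2(\kappa+1)}.
$$

Combining this with (22) and letting $S\to\infty$ proves (21).

*Step 4: The choice of $\kappa$.* If $\alpha<4$, take $\kappa=1$. Lemma 2(a) gives $|f|\le2\alpha$, so (20) holds with $\eta=4\alpha$. Hence $\alpha\Gamma^2\ge1/8\ge2^{\alpha/4}/16$.

If $\alpha\ge4$, let $\kappa$ be the largest odd integer not exceeding $\alpha/4$. On $[0,\pi]$, the function $\dot p-\alpha p$ is positive only before $t_1=\arctan(\kappa/\alpha)$. So (5) gives, for $t\in[0,\pi]$,

$$
0\le p(t)-f(t)=\max_{0\le s\le t}\int_s^t(\dot p-\alpha p)\le p(t_1)\le(\kappa/\alpha)^\kappa.
$$

Thus (20) holds with $\eta=2(\kappa/\alpha)^\kappa$, and (21) yields

$$
\alpha\Gamma^2\ge\frac{(\alpha/\kappa)^{\kappa+1}}{2(\kappa+1)}\ge2^{\kappa+1}\ge2^{\alpha/4-1}.
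$$

In both cases, $\sqrt\alpha\,\Gamma\ge\frac14 2^{\alpha/8}=\frac14 2^{\alpha/(16\nu_0)}$. Since $(\ln2)/16>1/24$, the result follows. ∎

**Remark 2.** Every positive corner frequency gives stability under the DC gain condition, but worst-case performance depends strongly on it. For fixed $\mu$ and $\nu_0$, the quantity $\Gamma$ has order $\alpha^{-1/2}$ as $\alpha\to0$, and $\ln\Gamma$ has order $\alpha/\nu_0$ as $\alpha\to\infty$. By (19), the choice $\alpha=\mu\nu_0$ minimizes $\Gamma$ up to a factor depending only on $\mu$. The numerical constants have not been optimized.

## VI. ILLUSTRATIVE EXAMPLE: A STRUCTURE WITH INFINITELY MANY MODES

Because (18) does not involve the plant order, it passes to the limit of modal truncations.

### A. Modal Model

Consider

$$
\ddot q_l+2\zeta_l\nu_l\dot q_l+\nu_l^2q_l=\psi_l^Tu,\qquad y=\sum_{l=1}^\infty\psi_lq_l, \tag{24}
$$

where $\psi_l\in\mathbb R^N$ and

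$$
0<\nu_1\le\nu_2\le\cdots,\qquad0\le\zeta_l\le1,\qquad\sum_l|\psi_l|^2/\nu_l<\infty. \tag{25}
$$

Here $G(0)=\sum_l\psi_l\psi_l^T/\nu_l^2$. Put $x_l=(\nu_lq_l,\dot q_l)^T$. An initial state has *finite energy* if $|x(0)|^2=\sum_l|x_l(0)|^2<\infty$. Each mode is normalized, with

$$
A_l=\nu_l\begin{bmatrix}0&1\\-1&-2\zeta_l\end{bmatrix},\qquad C_l=\begin{bmatrix}\psi_l/\nu_l&0\end{bmatrix},\qquad\sigma_{\min}(A_l)\ge\nu_l/3.
$$

The impulse response of mode $l$ is bounded by $|\psi_l|^2/\nu_l$, and its free response by $|\psi_l||x_l(0)|/\nu_l$. Both series therefore converge uniformly, to continuous functions $g$ and $y_{\rm free}$. The closed loop is

$$
y(t)=y_{\rm free}(t)+\int_0^tg(t-s)u(s)\,ds, \tag{26}
$$

where $u$ is obtained from $e=y$ through (5). By Lemma 2(b) and Picard iteration, it has a unique continuous solution on $[0,\infty)$.

**Theorem 6.** *Consider (24) under (25), with a multi-HIGS having all $m_i=1$. Then $y(t)\to0$ for every finite-energy plant state and every initial controller state if and only if $K^{-1}-G(0)>0$. In that case, (18) holds with $\mu=1-\lambda_{\max}(KG(0))$ and $\nu_0=\nu_1/3$.*

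*Proof:* Let $y^n$ be the closed-loop output when only the first $n$ modes are kept, with the same values $v_0$ in (5). The truncated impulse and free responses converge uniformly. Hence (26), Lemma 2(b) and Gronwall's inequality give $y^n\to y$ uniformly on bounded intervals.

Suppose that $K^{-1}>G(0)$. Every truncation satisfies the assumptions of Theorem 4 with the stated $\mu$ and $\nu_0$. Fatou's lemma gives (18) for $y$. By (12), for every integer $r\ge1$,

$$
|y^n(t)-y^n(s)|\le\frac{|x(0)|}{\sqrt\mu}\Big(|t-s|\sum_{l\le r}|\psi_l|+2\Big(\sum_{l>r}\frac{|\psi_l|^2}{\nu_l^2}\Big)^{1/2}\Big).
$$

This bound passes to $y$, so $y$ is uniformly continuous. Being square integrable, it tends to zero.

Conversely, let $\gamma=\lambda_{\max}(KG(0))\ge1$. If $\gamma=1$, choose $\bar y\ne0$ with $\bar y=G(0)K\bar y$. Then $u=K\bar y$ and $q_l=\psi_l^TK\bar y/\nu_l^2$ define a finite-energy equilibrium with output $\bar y$.

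If $\gamma>1$, some truncation already has DC loop gain above one. Give it the initial state used in (16), and start the other modes from zero. Every larger truncation has the same value $W(0)<0$. Hence $|y(t)|_K^2\ge-2W(0)>0$ for all $t$. ∎

### B. An Undamped Beam

Take a simply supported Euler–Bernoulli beam on $[0,\pi]$, with unit mass density and unit bending stiffness. A point force and a displacement sensor are both placed at $a\in(0,\pi)$. Then $\nu_l=l^2$, $\zeta_l=0$ and $\psi_l=\sqrt{2/\pi}\sin(la)$. Condition (25) holds, and

$$
G(0)=\frac2\pi\sum_{l=1}^\infty\frac{\sin^2(la)}{l^4}=\frac{a^2(\pi-a)^2}{3\pi}.
$$

For any $\omega_h>0$, a single HIGS therefore drives the measured displacement to zero from every finite-energy state if and only if

$$
k_h<\frac{3\pi}{a^2(\pi-a)^2}.
$$

No mode has been neglected, so this conclusion accounts for spillover.

## VII. CONCLUSION AND FUTURE WORK

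For minimal, strictly proper NI plants without poles at the origin, the DC gain condition characterizes global exponential stability and ISS under every cascaded multi-HIGS with positive parameters. A parallel static gain extends this to free body motion. With one HIGS per channel, the output energy has an order-independent bound, whose exponential growth in the corner frequency is unavoidable.

Several questions remain. The two exponents in (19) differ by a factor depending on $\mu$, and the exact exponent is not determined here. Theorem 6 concerns the output and does not establish decay of the total energy. Nonlinear plants and plants with direct feedthrough are also not covered.

## APPENDIX

**Proof of Lemma 2:**

(a) We have $\dot v=\dot e$ a.e. on $\{v=e\}$. Under the sector constraint, we also have $\dot v=0$ a.e. on $\{e=0\}$. It follows that an LAC function in the sector solves (1) if and only if, a.e.,

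$$
e\dot v\le\alpha e^2,\qquad\text{and}\qquad\dot v=\alpha e\ \text{ wherever }v\ne e.
$$

Equivalently, for both signs, $0\le v^\pm\le e^\pm$, and the function

$$
L_\pm(t)=v^\pm(0)+\alpha\int_0^te^\pm-v^\pm(t)
$$

is nondecreasing and increases only where $v^\pm=e^\pm$.

Skorokhod's lemma [17, Lemma 3.6.14] states the following. For continuous $f$ with $f(0)\ge0$, exactly one continuous nondecreasing $L$ with $L(0)=0$ satisfies $f+L\ge0$ and increases only where $f+L=0$. It is $L(t)=\max\{0,\max_{s\le t}(-f(s))\}$.

Applying this to $f=e^\pm-v^\pm(0)-\alpha\int_0^te^\pm$ gives (5) with $v_0=v(0)$, and hence uniqueness.

Conversely, (5) is unchanged when $v_0$ is replaced by $v(0)$. It gives $0\le v_\pm\le e^\pm$, so $v_\pm=v^\pm$. These functions are LAC, because the running maximum of an LAC function is LAC. Thus (5) satisfies the characterization above. The growth bound follows by adding the inequalities $L_\pm(t)\ge L_\pm(s)$.

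(b) Each candidate in the minimum (5) changes by at most $|v_0-\tilde v_0|+(1+\alpha t)\sup_{[0,t]}|e-\tilde e|$. So does the minimum. Add the bounds for the two signs.

(c) By continuity and symmetry, assume $e\ge c$ on $[t-\delta,t]$. Then $v_-(t)=0$. In the formula for $v_+(t)$, the candidates with $s\ge t-\delta$ are at least $c$, and all others are at least $\alpha\delta c$. ∎

**Proof of Lemma 3:**

If $e$ has no zero in $J$, it has constant sign and the claim is immediate. Otherwise, write $J=[t_a,t_b]$, let $t_0$ be the first zero of $e$ in $J$, and put $E(t)=\int_{t_0}^t|e|$.

Since $v(t_0)=0$, Lemma 2(a) gives $|v|\le\alpha E$ on $[t_0,t_b]$. Hence $\dot E\le\alpha E+|z|$, and so $E(t_b)\le\exp(\alpha\ell)\int_J|z|$. The sign of $e$ is constant on $[t_a,t_0)$. Therefore

$$
\int_J\phi|e|=\Big|\int_{t_a}^{t_0}\phi e\Big|+\int_{t_0}^{t_b}\phi|e|\le\Big|\int_J\phi e\Big|+2\bar\phi E(t_b).\qquad∎
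$$

**Proof of Lemma 4:**

Expanding $|z|_K^2$ shows that the two expressions in (11) agree. Inequalities (4) and (9), with $e=y$, give $\dot W\le-D$.

The gain assumption means $C^TKC\le(1-\mu)I$. Together with $|z|_K\le|y|_K$, this gives $\mu|x|^2\le2W\le|x|^2$. Both claims in (12) follow. ∎

**Proof of Lemma 5:**

We have $\dot x=A\big((I-C^TKC)x+C^TKz\big)$. Multiplying by $\mathrm e^{-j\nu t}$ and integrating over $[0,T]$ gives

$$
(I-C^TKC-j\nu A^{-1})\hat x_T=-C^TK\hat z_T+A^{-1}\big(\mathrm e^{-j\nu T}x(T)-x(0)\big).
$$

Put $h=8/(\mu\nu_0)$. For $|\nu|\le4/h=\mu\nu_0/2$, the matrix on the left has least singular value at least $\mu/2$. The matrix $K^{1/2}C$ has norm at most one. Using (12) and $\mu\le1$, we obtain

$$
|\hat y_T|_K\le|\hat x_T|\le\frac2\mu\Big(|\hat z_T|_K+\frac{2|x(0)|}{\nu_0\sqrt\mu}\Big).
$$

Parseval's identity and $4/\sqrt{2\pi}<2$ give

$$
\|\Pi_{4/h}y_T\|_K\le\frac2\mu\Big(\|z_T\|_K+\frac{|x(0)|}{\sqrt{\nu_0}}\Big).
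$$

Apply Theorem 1 to the first element of each channel, using (8) and $\alpha_{i,1}h\le8\rho$. Multiply by $\sqrt{k_i}$ and take the Euclidean norm over $i$. Since $|y(0)|_K\le|x(0)|$, this yields

$$
\|y_T\|_K\le(1+8\rho)\Big[\Big(\frac8\mu+19\mathrm e^{24\rho}\Big)\|z_T\|_K+\frac{8|x(0)|}{\mu\sqrt{\nu_0}}\Big]+\sqrt{\frac8{\mu\nu_0}}\,|x(0)|.
$$

Now (13) follows from $1+8\rho\le\mathrm e^{8\rho}$, $\mu\le1$ and $8+\sqrt8<11$. ∎
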